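\documentclass{amsart}
\usepackage{amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dist}{\mathrm{dist}}

\title{Sharp noise thresholds for charts built from local covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A chart of an unknown manifold can be built near a noisy sample by projecting onto the leading eigenvectors of a local covariance matrix. Dunson and Wu proved that this works in fixed ambient dimension when the Gaussian noise is polynomially smaller than the bandwidth. This article determines how much noise such charts tolerate, given $n$ samples in $\R^D$ with noise level $\sigma$ around a manifold of reach $\tau$. For their matrix we find the critical bandwidth, with its exact constant and uniformly in $D$, and we enlarge the radius of the charts from $3\tau/16$ to nearly $\tau$. That matrix fails once $\sigma\gg\tau D^{-1/2}$. For $D\le n^{3/2}$, the centered covariance of nearest neighbors works up to $\sigma\asymp\tau\min\{(\log n/D)^{1/4},(\log n)^{-1/2}\}$, and no further. After a global projection, the charts at all samples are valid when $\sigma\sqrt{2\log n}$ stays below $\tau$ and $n\gtrsim1+\sigma^2D/\tau^2$. No method can improve the constant in the first condition or the order in the second.
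\end{abstract}

\maketitle

{\it Keywords:} High-dimensional noise; Local covariance matrix; Manifold learning; Nearest neighbors; Phase transition; Reach

\section{Introduction}

Many methods for data near a manifold begin by finding local coordinates. A standard choice is to project the data near each sample onto the leading eigenvectors of a local covariance matrix. If this projection is a diffeomorphism on the nearby part of the manifold, then that part is the graph of a function, and estimating it is a regression problem. Dunson and Wu \cite{DW} base their Gaussian process method \texttt{MrGap} on this reduction. The subject of this article is the range of noise levels for which the reduction is valid.

Consider $n$ samples from a $d$-dimensional manifold in $\R^D$ of reach $\tau$, each perturbed by $\mathcal N(0,\sigma^2I_D)$ noise. The main theorem of \cite{DW}, Theorem 3.3 there, gives charts of radius up to $3\tau/16$ at all samples. It requires, for some $\beta>1$ and a sufficiently small bandwidth $\epsilon$,
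\begin{equation}\label{DWcond}
\sigma\le\frac{\epsilon^\beta}{\max\{\sqrt{4(d+5)\log(1/\epsilon)},\sqrt{12\log(2n)}\}},\qquad
\frac{n}{\log n}\ge\epsilon^{-d-2\min(\beta-1,1)}.
\end{equation}
The proof takes $\epsilon\le\exp\{-2(D-2)^2/(d+5)\}$, so it needs $n$ to be exponential in $D^2$.

A unit circle in $\R^D$ with $D=n$ illustrates what is left open. The theorem above does not cover this case. We show that the matrix of \cite{DW} tolerates $\sigma$ of order $n^{-1/2}$. Centering at the local mean raises the limit to order $(\log n/n)^{1/4}$. A preliminary projection raises it to $\{1-o(1)\}(2\log n)^{-1/2}$, which is the limit for every method.

In general, we make three contributions. None of the constants in our theorems depends on $D$.
\begin{enumerate}
\item For the matrix of \cite{DW}, we replace \eqref{DWcond} by $\epsilon^2\ge(1+\gamma)\epsilon_*^2$ and $n(\epsilon/\tau)^d\gtrsim\log n$. Here $\gamma>0$ is arbitrary and $\epsilon_*\asymp\sigma\sqrt{D+\log n}$ is explicit. The charts have radius nearly $\tau$, and the construction fails just below $\epsilon_*$ (Theorem \ref{thm:main} and Proposition \ref{prop:mainconv}).
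\item For the centered covariance of Euclidean nearest neighbors, we show that the limit imposed by the ambient dimension is $\sigma\asymp\tau(\log n/D)^{1/4}$. The noise vectors may therefore be much longer than the diameter of the manifold (Theorem \ref{thm:cent} and Proposition \ref{prop:centconv}).
\item After a global projection, the chart at a given sample fails with probability at most $\exp[-\{1-o(1)\}\tau^2/(2\sigma^2)]$, plus a term exponentially small in $n$. No method has a better exponent. The threshold for validity at all samples is $\sigma\sqrt{2\log n}=\tau$ (Theorems \ref{thm:proj} and \ref{thm:lower}).
\end{enumerate}

We first review work related to contribution (1). Local covariance matrices of noiseless samples are expanded in \cite{SW,WW}. Bounded noise is treated in \cite{AL,LON}, and Gaussian noise in a local model in \cite{KM}. The closest analysis with explicit dependence on $D$ is that of Little, Maggioni and Rosasco \cite{LMR}. They study centered covariances in noisy balls when $\sigma\sqrt D$ is below the scale of curvature. We borrow their idea of comparing a noisy ball with a clean ball of reduced radius. Chen, Li and Yao \cite{CLY} estimate tangent spaces with bias $O(\sigma^2)$ for fixed $D$ and small $\sigma$. To our knowledge, the exact critical bandwidth has not been found before.

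For contribution (2), the closest work is that of Shen et al.\ \cite{Shen}. They analyze local averages under the assumption $\sigma\sqrt D\le c\tau$, and find that noisy balls localize at scale $\sigma D^{1/4}$, up to logarithms. The exponent $1/4$ also appears in the concentration of pairwise distances \cite{AAKK,EK}, which holds uniformly when $\sigma\ll\tau(D\log n)^{-1/4}$. Our theorem goes past both ranges and has a matching converse.

For contribution (3), Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} use global principal components to reconstruct a manifold at a noise level independent of $D$; see also \cite{FGLMN}, and \cite{KSW} for nearest neighbors in a linear subspace. The projection step is taken from \cite{FILN}. What we add is the exact exponent and threshold for charts, a sample size without logarithmic factors, and matching lower bounds. The exponent is the analogue of the optimal misclassification exponent for Gaussian mixtures \cite{LZZ}. Table \ref{tab} lists our notation.

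\begin{table}[h!]
\caption{Notation.}\label{tab}
\begin{tabular}{|l|l|}
\hline Symbol & Meaning\\ \hline\hline
$M$, $T_pM$ & The manifold in $\R^D$ and its tangent space at $p$\\
$P$, $\mu$ & The sampling density on $M$ and the corresponding law\\
$x_i$, $\eta_i$, $y_i$ & Clean sample, noise and observation\\
$\pi(z)$ & The point of $M$ nearest to $z$\\
$B_R(z)$ & The open ball in $\R^D$ with center $z$ and radius $R$\\
$\Pi_T$ & Orthogonal projection onto the subspace $T$\\
$\angle(T,T')$ & The largest principal angle between two $d$-dimensional subspaces\\
$|\cdot|$, $\|\cdot\|$ & Euclidean norm (or cardinality) and operator norm\\
$\epsilon$, $m$ & Bandwidth and number of neighbors\\ \hline
\end{tabular}
\end{table}

\section{Charts via local covariance matrices}

\subsection{Setup of the chart construction problem}
The reach of $M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$ \cite{Fed}. From now on, lengths are measured in units of $\tau$.

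\begin{assumption}\label{ass}
$M\subset\R^D$ is a smooth, closed, connected submanifold of dimension $1\le d<D$ with reach at least $1$. The density $P$ on $M$ satisfies $0<P_{\min}\le P\le P_{\max}$. We observe $y_i=x_i+\eta_i$ for $i=1,\dots,n$, where $n\ge3$, $\sigma>0$, and all $x_i\sim P$ and $\eta_i\sim\mathcal N(0,\sigma^2I_D)$ are independent.
\end{assumption}

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $d$, $P_{\min}$, $P_{\max}$, and on $L$, $\gamma$, $\kappa$ when these appear in the statement. In asymptotic statements these quantities are fixed, while $M$, $P$, $D$, $\sigma$, $\epsilon$ and $m$ may vary with $n$.

\begin{definition}\label{def:chart}
Let $z\in\R^D$, let $R>0$, and let $T$ be a $d$-dimensional subspace. The triple $(z,R,T)$ is a \emph{chart for} $x\in M$ if $x\in B_R(z)$ and
\[
\mathcal P_{z,T}(y)=\Pi_T(y-z)
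\]
maps $B_R(z)\cap M$ diffeomorphically onto an open set $O\subset T$ that contains $0$ and is homeomorphic to a ball.
\end{definition}

The inverse map then has the form $u\mapsto z+u+G(u)$ with $G:O\to T^\perp$ smooth, and $z+G(0)$ lies on $M$. This is the structure used for denoising and interpolation in \cite{DW}. The goal is to compute a chart for each $x_k$ from the observations.

\subsection{Local covariance matrices}\label{sec:matrices}
The matrix of \cite{DW} is
\[
C_{n,\epsilon}(y_k)=\frac1n\sum_{i=1}^n(y_i-y_k)(y_i-y_k)^\top\,\mathbf 1\{|y_i-y_k|\le\epsilon\}.
\]
Let $T_k$ be the span of its $d$ leading eigenvectors. Up to a choice of basis, $\mathcal P_{y_k,T_k}$ is the map $\mathcal P_{y_k}$ of \cite{DW}.

For the centered version, let $S_k$ index the $m$ points nearest to $y_k$ among $\{y_i\}_{i\ne k}$, and put
\begin{equation}\label{centered}
\bar y_k=\frac1m\sum_{i\in S_k}y_i,\qquad
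\bar C_k=\frac1m\sum_{i\in S_k}(y_i-\bar y_k)(y_i-\bar y_k)^\top .
\end{equation}
Let $\bar T_k$ be the span of the $d$ leading eigenvectors of $\bar C_k$.

\subsection{Main challenges and motivation}
Three obstacles appear in turn as $\sigma$ grows. We describe them informally here.

First, every difference $y_i-y_k$ contains the displacement of $y_k$ from $M$. This gives $C_{n,\epsilon}(y_k)$ an eigenvalue in a normal direction, which competes with the tangential ones. Centering removes it.

Second, the noise perturbs squared distances by random amounts of order $\sigma^2\sqrt D$. When this is large, a single distance says little about $|x_i-x_k|$. The nearest neighbors, however, come from the far lower tail of the perturbation. In that tail a small shift changes the probability of selection by a large factor. The selection thus acts like a Gaussian kernel on $M$, whose squared width is about $\sigma^2\sqrt{D/\log(n/m)}$. A global projection removes this obstacle as well.

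Third, the noise may carry a sample closer to a distant part of $M$ than to its own. This requires a displacement of about the reach in one direction, and no method can undo it.

\subsection{Projected local covariance}\label{sec:alg}
Given integers $K$ and $m$, the third construction has the following steps.
\begin{enumerate}
\item Split the indices into two fixed halves. For a given $k$, let $\mathcal I$ be the half containing $k$, and let $\mathcal J$ be the other half.
\item Let $\bar y$ be the mean of $\{y_i\}_{i\in\mathcal J}$. Let $Q$ project onto the $\min(K,D)$ leading eigenvectors of their centered covariance. Put $z_i=\bar y+Q(y_i-\bar y)$ for $i\in\mathcal I$.
\item Form \eqref{centered} at $z_k$ from the points $\{z_i\}_{i\in\mathcal I}$. Let $\hat T_k$ be the span of its $d$ leading eigenvectors.
\end{enumerate}

\section{Theoretical analysis}

\subsection{Geometric preliminaries}
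The next proposition converts a bound on an angle into a chart. Graphs over the exact tangent space are well understood; see \cite{LW} for optimal bounds. We need a version for a tilted plane and a center off the manifold. The proof is in Appendix \ref{app:geo}.

\begin{proposition}\label{prop:geo}
Let $M$ be as in Assumption \ref{ass}. Let $t=\dist(z,M)<R<1$, $p=\pi(z)$ and $\theta=\angle(T,T_pM)$. If $R\le1-2\sin\theta$, then the following hold.

(1) $\mathcal P_{z,T}$ maps $B_R(z)\cap M$ diffeomorphically onto an open set $O\subset T$ that is homeomorphic to a ball.

(2) $O$ lies in the disc of radius $R$ about $0$. It contains the disc about $\mathcal P_{z,T}(p)$ of radius
\[
(R-t)\cos\Big(\theta+\arcsin\frac{R-t}2\Big).
\]

(3) If $t(1+2\sin\theta)<R$, then this last disc contains $0$.
\end{proposition}

\subsection{Local covariance matrix in arbitrary ambient dimension}
Write $t_k=\dist(y_k,M)$. When $t_k<1$, write $p_k=\pi(y_k)$ and $v_k=y_k-p_k$. Define
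\[
\omega=\epsilon+\frac\sigma\epsilon+\sqrt{\frac{\log n}{n\epsilon^d}} .
\]
The following expansion keeps the noise in the leading term. The proofs for this subsection and the next are in Appendix \ref{app:main}.

\begin{theorem}\label{thm:cov}
Under Assumption \ref{ass}, let $P$ be $L$-Lipschitz and let $\kappa\in(0,1)$. Suppose $\sigma^2\log n\le\epsilon^2$ and $\omega\le c$. With probability at least $1-n^{-3}$, every $k$ with
$r_k^2:=\epsilon^2-t_k^2-\sigma^2D\ge\kappa\epsilon^2$
satisfies
\[
C_{n,\epsilon}(y_k)=\frac{|S^{d-1}|}{d}P(p_k)\,r_k^d\Big\{\frac{r_k^2}{d+2}\Pi_{T_{p_k}M}+v_kv_k^\top+\mathcal E_k\Big\},\qquad\|\mathcal E_k\|\le C\epsilon^2\omega .
\]
Here $|S^{d-1}|/d$ is the volume of the unit ball of $\R^d$.
\end{theorem}

\subsection{Construction of charts above the critical bandwidth}
Let $q>D$ solve $q-D-D\log(q/D)=2\log n$, and define
\[
\epsilon_*^2=\sigma^2\{D+(d+3)q\}.
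\]
One has $D+2\log n\le q\le(\sqrt D+\sqrt{2\log n})^2$. Hence $\epsilon_*^2\sim2(d+3)\sigma^2\log n$ when $D\ll\log n$, and $\epsilon_*^2\sim(d+4)\sigma^2D$ when $D\gg\log n$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let $P$ be $L$-Lipschitz and let $\gamma>0$. Put $s=\sigma\sqrt{(1+\gamma/2)q}$. Suppose
\[
(1+\gamma)\epsilon_*^2\le\epsilon^2\le c,\qquad n\epsilon^d\ge C\log n .
\]
With probability at least $1-n^{-\gamma/2}-n^{-3}$, the following hold for all $k$.

(1) $|\eta_k|\le s$ and $\sin\angle(T_k,T_{p_k}M)\le C\omega$.

(2) $(y_k,R,T_k)$ is a chart for $x_k$ whenever $2s\le R\le1-2C\omega$. Its image satisfies the bounds of Proposition \ref{prop:geo}(2).
\end{theorem}

\begin{proposition}\label{prop:mainconv}
Under Assumption \ref{ass}, let $P$ be $L$-Lipschitz and let $n\to\infty$.

(1) Let $\gamma\in(0,1/2)$. Suppose $\frac12\epsilon_*^2\le\epsilon^2\le(1-\gamma)\epsilon_*^2$, $\epsilon\to0$ and $n\epsilon^d/\log n\to\infty$. Then $\max_k\angle(T_k,T_{p_k}M)\to\pi/2$ in probability. If $M$ is the unit sphere, $D=d+1$ and $R>0$ is fixed, then with probability tending to one some $(y_k,R,T_k)$ is not a chart.

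(2) Suppose $\sigma^2\log n\le1$ and $\sigma^2D\to\infty$. With probability tending to one, for every $\epsilon>0$, either $C_{n,\epsilon}(y_1)=0$ or each of its leading unit eigenvectors $e$ satisfies $|\Pi_{T_{x_1}M}e|\le C/(\sigma\sqrt D)$.
\end{proposition}

We comment on two aspects of Theorem \ref{thm:main}.

\textbf{Relation to the theorem of Dunson and Wu.} Theorem \ref{thm:main} contains \cite[Theorem 3.3]{DW}. Fix $M$, $P$ and $D$, take $\gamma=6$, and assume \eqref{DWcond} with $\epsilon$ small. Then $n$ is large, so $q\le3\log n$, $s\le\epsilon^\beta$ and $7\epsilon_*^2\le2(d+4)\epsilon^{2\beta}\le\epsilon^2$. Also $\omega\le C\epsilon^{\min(\beta-1,1)}$, so the cosine of the angle in (1) is at least $1-C\epsilon^{2\min(\beta-1,1)}$. Taking $R=3\delta$ with $\epsilon^\beta<\delta<1/16$ gives their three conclusions.

\textbf{Conditions on $\sigma$, $\epsilon$ and $n$.} The power gap between $\sigma$ and $\epsilon$ is gone, and the constant that replaces it cannot be lowered. The discussion in \cite{DW} attributes the restriction on $\sigma$ to a shortage of neighbors. By Theorem \ref{thm:cov}, the construction breaks down before any shortage occurs. At $\epsilon_*$ the matrix still has $d$ tangential eigenvalues of order $\epsilon^{d+2}$, but at the sample farthest from $M$ the normal eigenvalue overtakes them.

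\subsection{Construction of charts from centered nearest neighbors}
For $1\le m<n$, define the effective bandwidth $h>0$ and the effective noise level $\nu$ by
\begin{equation}\label{hdef}
m=nh^d\exp\Big(-\frac{\sigma^4D}{h^4}\Big),\qquad\nu=\sigma\sqrt{\log n+\frac Dm}.
\end{equation}
The first equation has a unique solution, because its right side increases from $0$ to $\infty$ with $h$. The proofs for this subsection are in Appendix \ref{app:cent}.

\begin{theorem}\label{thm:cent}
Under Assumption \ref{ass}, suppose $h\le c$, $\nu\le ch$ and $m\ge C\log^3n$. With probability at least $1-n^{-2}$, for all $k$,
\[
|\bar y_k-x_k|\le Ch,\qquad\sin\angle(\bar T_k,T_{x_k}M)\le C\Big(h+\frac\nu h\Big),
\]
and $(\bar y_k,R,\bar T_k)$ is a chart for $x_k$ whenever $2Ch\le R\le1-C(h+\nu/h)$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, let $\gamma\in(0,1/2)$. Suppose $n\ge C$, $D\le n^{3/2}$ and
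\[
\sigma\le c\min\Big\{\Big(\frac{\log n}D\Big)^{1/4},\ \frac1{\sqrt{\log n}}\Big\}.
\]
Then there is a deterministic $m$ such that, with probability at least $1-n^{-2}$, for all $k$, the triple $(\bar y_k,1-\gamma,\bar T_k)$ is a chart for $x_k$ and $\angle(\bar T_k,T_{x_k}M)\le\gamma$.
\end{corollary}

\begin{proposition}\label{prop:centconv}
Under Assumption \ref{ass}, suppose $n\to\infty$, $\sigma^2\log n\le1$ and $\sigma^4D/\log n\to\infty$. Let $m=m_n$ be any sequence with $1\le m<n$. Let $S^0$ index the $m$ smallest values of $|\eta_i-\eta_1|$, $i\ne1$. Then $|S_1\setminus S^0|/m\to0$ in probability. If $\mu$ is uniform on a unit sphere, then for every fixed $R<1$,
\[
\limsup_{n\to\infty}\pr\{x_1\in B_R(\bar y_1)\}\le\tfrac12 .
\]
\end{proposition}

\textbf{The magnitude of $\sigma$.} When $\sigma^4D$ is a small multiple of $\log n$, the standard deviation of a squared distance has order $\sqrt{\log n}$. For large $n$ this exceeds the squared diameter of $M$, yet the charts are valid. When $\sigma^4D\gg\log n$, the noise alone determines almost all of the neighbors. So the first term in Corollary \ref{cor} has the right order. Theorem \ref{thm:lower} below shows the same for the second term.

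\subsection{The optimal threshold over all methods}
The proofs for this subsection are in Appendix \ref{app:proj}.

\begin{theorem}\label{thm:proj}
Under Assumption \ref{ass}, let $\gamma\in(0,1/2)$. There are $K$, $h_0$, $c$ and $C$, depending only on $d$, $P_{\min}$, $P_{\max}$ and $\gamma$, with the following property. Suppose
\[
\sigma\le c,\qquad n\ge C(1+\sigma^2D),
\]
and run the construction of Section \ref{sec:alg} with $m=\lceil nh_0^d\rceil$. For each $k$, with probability at least
\[
1-\exp\Big\{-\frac{(1-\gamma)^2}{2\sigma^2}\Big\}-e^{-cn},
\]
the triple $(z_k,1-\gamma/4,\hat T_k)$ is a chart for $x_k$ and $\angle(\hat T_k,T_{\pi(z_k)}M)\le\gamma/10$. If also $\sigma\sqrt{2\log n}\le1-2\gamma$, then this holds for all $k$ together with probability at least $1-n^{-2\gamma}-ne^{-cn}$.
\end{theorem}

A \emph{rule} is any measurable map from the observations to triples $(z_k,R_k,T_k)$, $k=1,\dots,n$. Let $\Phi$ be the standard normal distribution function.

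\begin{theorem}\label{thm:lower}
Fix any rule, and let $\mu$ be uniform on the unit sphere $S^d\subset\R^{d+1}\subset\R^D$.

(1) Each triple fails to be a chart for its $x_k$ with probability at least $\Phi(-1/\sigma)$. The probability that none fails is at most $\Phi(1/\sigma)^n$.

(2) Suppose the rule always has $R_1\le1$. Over all translates of $\mu$, the infimum of the probability that the first triple is a chart for $x_1$ is at most $\pr(\chi^2_D\le n/\sigma^2)$.
\end{theorem}

\textbf{Sharpness of the conditions.} As $\sigma\to0$ we have $\log\Phi(-1/\sigma)\sim-1/(2\sigma^2)$, so the exponent in Theorem \ref{thm:proj} is optimal. If $\sigma\sqrt{2\log n}\ge1+\gamma$, then $\Phi(1/\sigma)^n\to0$, even for a rule that knows $M$. If $n\le\sigma^2D/2$, the bound in (2) is at most $e^{-D/16}$. So the sample size has the optimal order for charts whose radius does not exceed the reach.

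\section{Discussion}

This article located the noise levels at which three local covariance constructions stop producing charts. The last of these levels is the limit for every method. The results suggest centering the local covariance matrix before running local regressions on high-dimensional data.

Several questions remain. Our aim was the range of validity, and we do not claim that the angle bounds are optimal. For small noise and fixed $D$, sharper eigenvector bounds are given in \cite[Theorem 3.2]{DW}. Proposition \ref{prop:mainconv}(1) shows that the constant in $\epsilon_*$ cannot be lowered, but it does not treat $\epsilon^2<\epsilon_*^2/2$. We have not tracked how the constants depend on $d$ or on the volume of $M$, and the tuning parameters depend on quantities that are unknown in practice. It would be useful to choose them from the data, and to analyze the regression step at these noise levels.

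\appendix

\section{Proof of Proposition \ref{prop:geo}}\label{app:geo}

\subsection{Preliminary lemma}
We use three known facts about a closed smooth submanifold with reach at least $1$. For $p,x\in M$,
\begin{align}
\dist(x-p,T_pM)&\le|x-p|^2/2,\label{G1}\\
\sin\{\angle(T_xM,T_pM)/2\}&\le|x-p|/2.\label{G2}
\end{align}
These are \cite[Theorem 4.18]{Fed} and \cite[Corollary 3]{BLW}. Third, a nonempty intersection of $M$ with an open ball of radius less than $1$ is homeomorphic to a $d$-ball \cite[Proposition 1]{BLW}. Recall also that $\angle$ is a metric and that $\sin\angle(T,T')=\|(I-\Pi_T)\Pi_{T'}\|$.

If $t=\dist(z,M)<1$ and $p=\pi(z)$, then $z-p\perp T_pM$. So \eqref{G1} gives
\begin{equation}\label{G3}
(1-t)|x-p|^2\le|x-z|^2-t^2\le(1+t)|x-p|^2\qquad(x\in M).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $p\in M$, $\theta=\angle(T,T_pM)$ and $0<\alpha\le\pi/2-\theta$. Put $\rho=2\sin(\alpha/2)$ and $r=\rho\cos(\theta+\alpha/2)$. Then $f(x)=\Pi_T(x-p)$ is a diffeomorphism from
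\[
V=\{x\in M:|x-p|<\rho,\ |f(x)|<r\}
\]
onto the disc $\{u\in T:|u|<r\}$.
\end{lemma}

\begin{proof}
For $x\in V$, \eqref{G2} gives $\angle(T_xM,T)<\alpha+\theta\le\pi/2$. So $f$ is a local diffeomorphism on $V$.

Let $x\in M$ with $0<|x-p|\le\rho$. By \eqref{G1}, the vector $x-p$ makes an angle of at most $\alpha/2$ with $T_pM$. Its angle with $T$ is then at most $\theta+\alpha/2<\pi/2$, so
\[
|f(x)|\ge|x-p|\cos(\theta+\alpha/2)>0.
\]
Thus $p$ is the only zero of $f$ in $V$, and $|f(x)|\ge r$ when $|x-p|=\rho$.

For a compact subset $H$ of the disc, its preimage in $V$ therefore equals the compact set $\{x\in M:|x-p|\le\rho,\ f(x)\in H\}$. A proper local diffeomorphism into a connected manifold has fibers of constant cardinality. The fiber over $0$ has one point, so $f$ is a bijection onto the disc.
\end{proof}

\subsection{Proof of the proposition}
Apply Lemma \ref{lem:cover} with $\alpha=\pi/2-\theta$, for which $\rho^2=2(1-\sin\theta)$ and $r=1-\sin\theta$. Let $x\in B_R(z)\cap M$. By \eqref{G3},
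\[
|x-p|^2<(R+t)\frac{R-t}{1-t}\le2R^2\le\rho^2.
\]
Since $z-p\perp T_pM$, we have $|\Pi_T(z-p)|\le t\sin\theta$. Hence $|f(x)|<R+t\sin\theta\le r$. So $B_R(z)\cap M$ is an open subset of $V$. The maps $\mathcal P_{z,T}$ and $f$ differ by a constant, and (1) follows from the lemma and the third fact above.

The outer bound in (2) is immediate. For the inner bound, apply the lemma with the smaller $\alpha$ for which $\rho=R-t$. Then $V\subset B_{R-t}(p)\subset B_R(z)$, and the image of $V$ is the stated disc.

Both $\theta$ and $\arcsin\{(R-t)/2\}$ are at most $\pi/6$, so this disc has radius at least $(R-t)/2$. Its center has norm at most $t\sin\theta$. This proves (3). \qed

\section{Lemmas on sampling and centered covariances}

A \emph{slab of width $w$ at $p$} is a set $\{x:|\langle x-p,u\rangle-a|\le w\}$, where $u\in T_pM$ is a unit vector and $a\in\R$. The slabs at a fixed $p$ are preimages of slabs in $\R^d$, so their VC dimension is bounded in terms of $d$.

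\begin{lemma}\label{lem:meas}
Let $p\in M$ and $0<r\le1/2$.

(1) The map $x\mapsto\Pi_{T_pM}(x-p)$ is injective on $B_r(p)\cap M$, and its image contains the disc of radius $r/2$. It carries the restriction of $\mu$ to a density $g$ with $c\le g\le C$ on the image. If $P$ is $L$-Lipschitz, then $|g-P(p)|\le Cr$ there.

(2) $cr^d\le\mu\{B_r(p)\}\le Cr^d$, and the upper bound holds for all $r>0$. The intersection of $B_r(p)$ with a slab of width $w$ at $p$ has measure at most $Cwr^{d-1}$.

(3) The diameter $\Delta$ of $M$ is at most $C$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:geo} with $z=p$, $T=T_pM$ and $R=r$. By \eqref{G2}, the Jacobian of the projection lies between $(1-r^2/2)^d$ and $1$. This gives (1) and (2); for $r>1/2$ the upper bound is trivial. By (2), a maximal $1/2$-separated subset of $M$ has at most $C$ points. Since $M$ is connected, (3) follows.
\end{proof}

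We use the following standard inequalities, in which $x\ge1$ and $C$ is absolute.

\begin{itemize}
\item[(P1)] Let $u>0$. An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$. A standard Gaussian vector in $\R^a$ has norm at most $\sqrt a+u$ with the same probability \cite{DS}.
\item[(P2)] A sum $Z$ of independent variables in $[0,B]$ satisfies $|Z-\E Z|\le\E Z/2+CBx$ with probability at least $1-2e^{-x}$. This follows from Bernstein's inequality.
\item[(P3)] Take $N\le n$ i.i.d.\ points and a class of sets with VC dimension $v$. With probability at least $1-e^{-x}$, every set $H$ in the class contains at most $2N\pr(H)+C(v\log n+x)$ of the points \cite[Theorem 5.1]{BBL}.
\end{itemize}

\begin{lemma}\label{lem:pca}
Let $p,x_1,\dots,x_m\in M$ and $z_i=x_i+e_i$. Suppose that, for some $A,\beta,h,\xi>0$,

(i) $m^{-1}\sum_i|x_i-p|^4\le A^4h^4$;

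(ii) every slab of width $\beta h$ at $p$ contains at most $m/2$ of the $x_i$;

(iii) $\|[e_1,\dots,e_m]\|\le\xi\sqrt m$.

\noindent Let $\bar z$ be the mean of the $z_i$, and let $T$ be spanned by $d$ leading eigenvectors of their centered covariance. Then
\[
|\bar z-p|\le Ah+\xi,\qquad\sin\angle(T,T_pM)\le\frac3\beta\Big(A^2h+\frac\xi h\Big).
\]
\end{lemma}

\begin{proof}
The first bound follows from (i) and (iii). Let $Z$ have columns $(z_i-\bar z)/\sqrt m$. Let $U$ have columns $\Pi_{T_pM}(x_i-\bar x)/\sqrt m$, where $\bar x$ is the mean of the $x_i$. Centering does not increase the operator norm. So \eqref{G1}, (i) and (iii) give $\|Z-U\|\le A^2h^2/2+\xi$.

Write $\mathsf s_j$ for the $j$th singular value. By (ii), the $x_i$ have variance at least $\beta^2h^2/2$ in every tangent direction. So $U$ has range $T_pM$ and $\mathsf s_d(U)\ge\beta h/\sqrt2$. Since $U$ has rank $d$,
\[
\mathsf s_d(U)\sin\angle(T,T_pM)\le\|(I-\Pi_T)U\|\le\mathsf s_{d+1}(Z)+\|Z-U\|\le2\|Z-U\|. \qedhere
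\]
\end{proof}

\section{Proofs of Theorems \ref{thm:cov} and \ref{thm:main} and Proposition \ref{prop:mainconv}}\label{app:main}

\subsection{Preliminary lemma}

\begin{lemma}\label{lem:chi}
Let $\gamma>0$. Then $\pr\{\max_k|\eta_k|^2>(1+\gamma)\sigma^2q\}\le n^{-\gamma}$. If $n\to\infty$ and $\sigma^2q\to0$, then $\max_kt_k^2/(\sigma^2q)\to1$ in probability.
\end{lemma}

\begin{proof}
Put $\Lambda(a)=\{a-D-D\log(a/D)\}/2$. This function is convex and increasing on $[D,\infty)$, with $\Lambda(D)=0$ and $\Lambda(q)=\log n$. Hence
\[
\Lambda\{(1+\gamma)q\}\ge\Lambda\{D+(1+\gamma)(q-D)\}\ge(1+\gamma)\log n.
\]
The Chernoff bound $\pr(\chi_D^2>a)\le e^{-\Lambda(a)}$ and a union bound give the first claim. Since $t_k\le|\eta_k|$, they also give the upper half of the second claim.

For the lower half, let $\zeta_k$ be the component of $\eta_k$ normal to $T_{x_k}M$. The variables $|\zeta_k|^2/\sigma^2$ are independent and $\chi^2_{D-d}$. With probability tending to one, all $|\eta_k|^2\le2\sigma^2q=o(1)$. Then $|p_k-x_k|\le2|\eta_k|$, and \eqref{G1} gives
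\[
t_k=|\eta_k-(p_k-x_k)|\ge|\zeta_k|-2|\eta_k|^2=|\zeta_k|-o(\sigma\sqrt q).
\]
It remains to show, for fixed $\gamma\in(0,1)$, that $\max_k|\zeta_k|^2\ge(1-\gamma)\sigma^2q$ with probability tending to one. By passing to subsequences, we may assume that $D/\log n\to\infty$ or that $D=O(\log n)$.

In the first case $q/D\to1$, and the law of large numbers applies to $|\zeta_1|^2$. In the second case put $a=D+(1-\gamma)(q-D)$. Then $(1-\gamma)q\le a=O(\log n)$ and $\Lambda(a)\le(1-\gamma)\log n$. By Stirling's formula, the $\chi^2_{D-d}$ density on $[a,a+1]$ is at least $ca^{-1-d/2}e^{-\Lambda(a)}\ge n^{-1+\gamma-o(1)}$. Independence finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}
Fix $k$ and condition on a value $y=y_k$ with $r_k^2\ge\kappa\epsilon^2$. We drop the index $k$ from $p$, $v$, $t$ and $r$. Note that $t\le\epsilon$ and $\sigma^2D\le\epsilon^2$. Put $N=n\epsilon^d$, so that $N\omega^2\ge\log n\ge1$. We use a bounded number of events, each failing with probability at most $Cn^{-5}$. Since $\omega\le c$ forces $n$ to be large, a union bound over $k$ then gives the stated probability.

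Let $\mathcal A=\{i\ne k:|x_i-p|<8\epsilon\}$. By Lemma \ref{lem:meas} and (P2), $|\mathcal A|\le CN$. For $i\in\mathcal A$ put $u_i=\Pi_{T_pM}(x_i-p)$ and $w_i=u_i-v$. By \eqref{G1}, $x_i-y=w_i+e_i$ with $|e_i|\le32\epsilon^2$. Define
\[
S=\{i\ne k:|y_i-y|\le\epsilon\},\qquad S'=\{i\in\mathcal A:|u_i|\le r\}.
\]
By (P1), $|\eta_i|\le\sigma(\sqrt D+\sqrt{12\log n})\le5\epsilon$ for all $i\ne k$. Hence $S\subset\mathcal A$.

\emph{Step 1: the two index sets nearly agree.} For $i\in\mathcal A$, we have $|y_i-y|^2-\epsilon^2=|u_i|^2-r^2+\xi_i$, where
\[
\xi_i=2\langle w_i,e_i\rangle+|e_i|^2+2\langle x_i-y,\eta_i\rangle+|\eta_i|^2-\sigma^2D .
\]
Thus $\E(\xi_i^2\mid x_i)\le C(\epsilon^6+\sigma^2\epsilon^2+\sigma^4D)\le C\epsilon^4\omega^2$. If $i\in\mathcal A$ lies in exactly one of $S$ and $S'$, then $|\xi_i|\ge r\,\big||u_i|-r\big|$. Chebyshev's inequality, $r^2\ge\kappa\epsilon^2$ and Lemma \ref{lem:meas}(1) give
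\[
\pr\{i\in\mathcal A\cap(S\triangle S')\}\le C\int_0^{8\epsilon}\min\Big\{1,\frac{\epsilon^2\omega^2}{(a-r)^2}\Big\}a^{d-1}\,da\le C\epsilon^d\omega .
\]
By (P2), $|S\triangle S'|\le CN\omega$. Since $|w_i|\le9\epsilon$,
\begin{equation}\label{c1}
\Big\|\sum_{i\in S}w_iw_i^\top-\sum_{i\in S'}w_iw_i^\top\Big\|\le CN\epsilon^2\omega .
\end{equation}

\emph{Step 2: the noise of the neighbors is negligible.} The set $\mathcal A$ is independent of $\{\eta_i\}_{i\ne k}$. So (P1) gives
\[
\|[\eta_i]_{i\in\mathcal A}\|\le\sigma\big(\sqrt D+\sqrt{|\mathcal A|}+\sqrt{10\log n}\big)\le C(\epsilon+\sigma\sqrt N)\le C\epsilon\omega\sqrt N .
\]
Deleting columns does not increase the norm, so the bound also holds for $S$. Therefore $\|[e_i+\eta_i]_{i\in S}\|\le C\epsilon\omega\sqrt N$, while $\|[w_i]_{i\in S}\|\le C\epsilon\sqrt N$. As $y_i-y=w_i+e_i+\eta_i$,
\begin{equation}\label{c2}
\Big\|nC_{n,\epsilon}(y)-\sum_{i\in S}w_iw_i^\top\Big\|\le CN\epsilon^2\omega .
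\end{equation}

\emph{Step 3: the main term.} All $w_i$ lie in the fixed space $T_pM+\R v$, of dimension at most $d+1$. In an orthonormal basis of this space, each entry of $w_iw_i^\top\mathbf 1\{i\in S'\}$ is bounded by $\epsilon^2$ and has variance at most $C\epsilon^{d+4}$. By Bernstein's inequality, $\sum_{i\in S'}w_iw_i^\top$ is within $C\epsilon^2\sqrt{N\log n}\le CN\epsilon^2\omega$ of its mean. By Lemma \ref{lem:meas}(1), the mean is
\[
(n-1)\int_{|u|\le r}(u-v)(u-v)^\top g(u)\,du
=n\frac{|S^{d-1}|}dP(p)r^d\Big\{\frac{r^2}{d+2}\Pi_{T_pM}+vv^\top\Big\}+O(N\epsilon^2\omega).
\]
Combine this with \eqref{c1} and \eqref{c2}, and use $P(p)r^d\ge c\epsilon^d$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Since $q\ge2\log n$, we have $\sigma/\epsilon\le(\log n)^{-1/2}$. The hypotheses force $n$ to be large. So $\omega$ is below any prescribed constant for suitable $c$ and $C$.

By Lemma \ref{lem:chi}, $t_k\le|\eta_k|\le s$ for all $k$ with probability at least $1-n^{-\gamma/2}$. Put $\kappa=\gamma/(2+2\gamma)$. On this event,
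\[
r_k^2-(d+2)t_k^2=\epsilon^2-\sigma^2D-(d+3)t_k^2\ge\epsilon^2-(1+\gamma/2)\epsilon_*^2\ge\kappa\epsilon^2 .
\]
So Theorem \ref{thm:cov} applies to every $k$. The leading matrix inside its braces has $T_{p_k}M$ as its top $d$-dimensional eigenspace, with a gap of at least $\kappa\epsilon^2/(d+2)$. The Davis--Kahan theorem \cite{DK} gives (1). Proposition \ref{prop:geo} gives (2), since $t_k\le s$ and the sine of the angle is less than $1/2$. \qed

\subsection{Proof of Proposition \ref{prop:mainconv}}
(1) Here $\sigma^2\log n\le\sigma^2q\le\epsilon^2\to0$ and $\omega\to0$. Let $k$ maximize $t_k$. By Lemma \ref{lem:chi}, $t_k^2=\{1+o(1)\}\sigma^2q$, where $o(1)$ is meant in probability. Since $q\ge D$, we have $\sigma^2(D+q)\le2\epsilon_*^2/(d+4)\le2\epsilon_*^2/5$. Hence
\[
r_k^2\ge\{1/10-o(1)\}\epsilon_*^2,\qquad(d+2)t_k^2-r_k^2\ge\{\gamma-o(1)\}\epsilon_*^2 .
\]
Apply Theorem \ref{thm:cov} with $\kappa=1/20$, and then the Davis--Kahan theorem. The leading eigenvector of $C_{n,\epsilon}(y_k)$ is within $o(1)$ of the normal vector $\pm v_k/t_k$. This proves the first claim.

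On the unit sphere, $v_k/t_k=\pm p_k$. The leading eigenvector, with a suitable sign, is then a point $x\in M\cap T_k$ with $|x-y_k|=o(1)$. The line $T_k^\perp$ is orthogonal to $x$, so it is tangent to $M$ at $x$. The differential of $\mathcal P_{y_k,T_k}$ along $M$ is therefore singular at $x\in B_R(y_k)$.

(2) Put $\Pi=\Pi_{T_{x_1}M}$ and $u=\eta_1/|\eta_1|$. We have $D\to\infty$, $\Delta\le C$ and $\sigma^2\log n\le1$. So, with probability tending to one, all $i\ne1$ satisfy
\[
|\langle y_i-y_1,u\rangle|\ge|\eta_1|-C\ge\sigma\sqrt D/2,\qquad|\Pi(y_i-y_1)|\le C.
\]
Suppose the ball of radius $\epsilon$ contains $j\ge1$ other samples. The top eigenvalue satisfies $\lambda_1\ge u^\top C_{n,\epsilon}(y_1)u\ge j\sigma^2D/(4n)$. Also $\lambda_1|\Pi e|^2\le\mathrm{tr}\{\Pi C_{n,\epsilon}(y_1)\Pi\}\le Cj/n$. Dividing gives the claim. \qed

\section{Proofs of Theorem \ref{thm:cent}, Corollary \ref{cor} and Proposition \ref{prop:centconv}}\label{app:cent}

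\subsection{Preliminary lemma}
The key estimate concerns the logarithmic slope of the lower tail of a noncentral chi-square law.

\begin{lemma}\label{lem:slope}
Fix $a\in\R^D$ and let $W=|\eta-a|^2$ with $\eta\sim\mathcal N(0,\sigma^2I_D)$. Let $F$ be its distribution function, and let $v^2=2\sigma^4D+4\sigma^2|a|^2$ be its variance. For $h>0$ put $b=\sigma^2\sqrt D/h^2$ and $\bar b=\max(1,b)$. Suppose $\sigma^2\le h^2/80$ and $v\le8\bar bh^2$. Define $w_0$ by $F(w_0)=e^{-b^2}/2$.

Then $\log F$ is concave on $(0,\infty)$, and its derivative $\lambda$ at $w_0$ satisfies $\lambda\ge c/h^2$. If $b\ge1$, then also $\lambda\le C/h^2$. The constants are absolute.
\end{lemma}

\begin{proof}
The set $\{(\eta,w):|\eta-a|^2\le w\}$ is convex and the Gaussian density is log-concave. Marginals of log-concave functions are log-concave \cite{Pre}, so $F$ is log-concave.

For $u\ge0$,
\[
\log\E e^{-u(W-\E W)}=\frac D2\{2u\sigma^2-\log(1+2u\sigma^2)\}+\frac{2u^2\sigma^2|a|^2}{1+2u\sigma^2}\le\frac{u^2v^2}2 .
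\]
Hence $F(\E W-xv)\le e^{-x^2/2}$ for $x\ge0$, which gives $w_0\ge\E W-2\bar bv$. Chebyshev's inequality gives $F(\E W+2v)\ge3/4$. By concavity,
\[
\lambda\ge\frac{\log(3/4)-\log F(w_0)}{\E W+2v-w_0}\ge\frac{b^2+\log(3/2)}{4\bar bv}\ge\frac c{h^2}.
\]

Now let $b\ge1$ and put $w_1=\E W-3bv$, so that $w_0-w_1\ge bv$. Put
\[
\delta=\frac{5bv}{\sigma^2D}\le\frac{40\sigma^2}{h^2}\le\frac12 .
\]
If $\eta$ is drawn instead from $\mathcal N\{0,(1-\delta)\sigma^2I_D\}$, then $W$ has mean $w_1-2bv$ and variance at most $v^2$. Under this law, $W\le w_1$ with probability at least $3/4$. Its Kullback--Leibler divergence with respect to the original law is
\[
\frac D2\{-\delta-\log(1-\delta)\}\le\frac{D\delta^2}2\le800b^2.
\]
The data processing inequality, applied to the event $\{W\le w_1\}$, gives
$\frac34\log\{1/F(w_1)\}\le800b^2+\log2$. By concavity and $v\ge bh^2$,
\[
\lambda\le\frac{\log F(w_0)-\log F(w_1)}{w_0-w_1}\le\frac{Cb^2}{bv}\le\frac C{h^2}. \qedhere
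\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cent}}
Fix $k$. We verify the hypotheses of Lemma \ref{lem:pca} for the points indexed by $S_k$, with $p=x_k$. We again use a bounded number of events, each failing with probability at most $Cn^{-5}$, and $n$ is large because $n>m\ge C$.

Put $\rho_i=|x_i-x_k|$ and $W_i=|\eta_i-\eta_k|^2$. Given the clean samples, $\langle x_i-x_k,\eta_i-\eta_k\rangle$ is $\mathcal N(0,2\sigma^2\rho_i^2)$. So for all $i\ne k$,
\begin{equation}\label{cross}
\big||y_i-y_k|^2-W_i-\rho_i^2\big|\le10\rho_i\sigma\sqrt{\log n}.
\end{equation}
The right side is at most $\rho_i^2/2+50\nu^2\le\rho_i^2/2+h^2$. Hence
\begin{equation}\label{sandwich}
W_i+\tfrac12\rho_i^2-h^2\le|y_i-y_k|^2\le W_i+\tfrac32\rho_i^2+h^2 .
\end{equation}

In Steps 1--3, probabilities are conditional on $(x_k,\eta_k)$ only; the resulting events are then intersected with \eqref{sandwich}. The pairs $(x_i,W_i)$, $i\ne k$, are conditionally i.i.d., and $W_i$ is independent of $x_i$. By (P1) we may assume $|\eta_k|^2\le2\sigma^2D+20\sigma^2\log n$. Then Lemma \ref{lem:slope} applies with $a=\eta_k$, because $v^2\le10b^2h^4+80\nu^4$ and $\sigma\le\nu\le ch$. By \eqref{hdef},
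\[
\phi:=F(w_0)=\frac m{2nh^d}.
\]

\emph{Step 1: a Gaussian envelope for the neighbors.} By Lemma \ref{lem:meas}(2), there is a constant $A_1$ such that $(n-1)\phi\,\mu\{B_{A_1h}(x_k)\}\ge4m$ for $h\le c$. By (P2), at least $m$ indices have $W_i\le w_0$ and $\rho_i\le A_1h$. Put $A_2=\frac32A_1^2+2$. Then \eqref{sandwich} shows that
\[
S_k\subset S^+:=\{i\ne k:W_i\le w_0+A_2h^2-\rho_i^2/2\}.
\]
We claim that
\begin{equation}\label{envelope}
\pr(i\in S^+\mid x_i)\le C\frac m{nh^d}\exp\Big(-\frac{c\rho_i^2}{h^2}\Big).
\end{equation}
By concavity of $\log F$, the left side is at most $\phi\exp\{\lambda(A_2h^2-\rho_i^2/2)\}$. If $\rho_i^2\ge2A_2h^2$, the claim follows from $\lambda\ge c/h^2$. If $\rho_i^2<2A_2h^2$, it suffices to bound the probability by $C\phi$. For $b\ge1$ this follows from $\lambda\le C/h^2$. For $b<1$ it follows from $\phi\ge1/(2e)$.

\emph{Step 2: localization.} Put $Z_i=\mathbf 1\{i\in S^+\}\rho_i^4/h^4$. Integrate \eqref{envelope} over the shells $(j-1)h\le\rho_i<jh$, which have measure at most $Cj^dh^d$. This gives $\sum_i\E Z_i\le Cm$. By \eqref{envelope} and a union bound, no $i\in S^+$ has $\rho_i^2>Ch^2\log n$. Applying (P2) to the $Z_i$ truncated at $C\log^2n$, we obtain
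\[
\sum_{i\in S_k}\rho_i^4\le Ch^4(m+\log^3n)\le Cmh^4 .
\]
This is (i).

\emph{Step 3: spread.} Let $H$ be a slab of width $\beta h$ at $x_k$. Inside $B_{1/2}(x_k)$, use the same shells and the slab bound of Lemma \ref{lem:meas}(2). Outside that ball, use $\rho_i\ge1/2$. Then \eqref{envelope} gives
\[
\sum_{i\ne k}\pr(i\in S^+,\ x_i\in H)\le Cm\big(\beta+h^{-d}e^{-c/h^2}\big).
\]
This is at most $m/8$ for a small constant $\beta$ and all sufficiently small $h$. The condition $i\in S^+$ is a fixed condition on $(x_i,W_i)$, and intersecting with it does not increase the VC dimension. By (P3), every such slab contains at most $m/4+C\log n\le m/2$ of the points $x_i$, $i\in S^+$. This is (ii).

\emph{Step 4: noise.} Apply (P1) with $u=\sqrt{2(m+5)\log n}$ to each of the at most $n^m$ sets of $m$ indices. This gives $\|[\eta_i]_{i\in S}\|\le C\nu\sqrt m$ for all such sets $S$, and in particular for $S_k$. This is (iii), with $\xi=C\nu$.

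Lemma \ref{lem:pca} now gives the two inequalities of the theorem. Moreover $|\pi(\bar y_k)-x_k|\le2|\bar y_k-x_k|\le Ch$. By \eqref{G2}, the angle bound also holds at $\pi(\bar y_k)$, with a larger constant. Proposition \ref{prop:geo} and a union bound over $k$ complete the proof. \qed

\subsection{Proof of Corollary \ref{cor}}
Fix a small $h_1$ depending on $\gamma$ and the constants of Theorem \ref{thm:cent}. Put $m=\lceil nh_1^d\exp(-\sigma^4D/h_1^4)\rceil$. If the constant $c$ in the corollary satisfies $c^4\le h_1^4/10$, then the number being rounded is at least $h_1^dn^{9/10}$. For large $n$, rounding changes it by a factor of at most $2$, so $h_1\le h\le2h_1$.

Also $\sigma^2D\le\sqrt{D\log n}\le n^{3/4}\sqrt{\log n}$. Hence $\nu^2\le2c^2$ for large $n$, and $h+\nu/h\le2h_1+2c/h_1$. This is as small as required if $h_1$ is chosen first and $c$ second. Apply Theorem \ref{thm:cent}. \qed

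\subsection{Proof of Proposition \ref{prop:centconv}}
Take $k=1$. By \eqref{cross} and $\Delta\le C$, there is a constant $B$ such that, with probability tending to one, $\big||y_i-y_1|^2-W_i\big|\le B$ for all $i\ne1$.

Since $D\to\infty$, we may condition on a value of $\eta_1$ with $|\eta_1|^2\le2\sigma^2D$. Apply Lemma \ref{lem:slope} with $h^4=\sigma^4D/(2\log n)$, which tends to infinity. Then $b^2=2\log n$ and $F(w_0)=n^{-2}/2$. So all $W_i$ exceed $w_0$ with probability tending to one. By concavity, the slope of $\log F$ on $[w_0,\infty)$ is at most $C/h^2\to0$.

If $m=n-1$ then $S_1=S^0$, so let $m\le n-2$. Fix $\delta\in(0,1)$ and put $l=\lfloor\delta m\rfloor$. The variables $U_i=F(W_i)$ are i.i.d.\ uniform. By R\'enyi's representation of order statistics, the variables $E_j=j\log(U_{(j+1)}/U_{(j)})$ are i.i.d.\ standard exponential. Therefore
\[
\frac C{h^2}\big(W_{(m+1)}-W_{(m-l)}\big)\ge\log\frac{U_{(m+1)}}{U_{(m-l)}}\ge\frac1m\sum_{j=m-l}^mE_j\ge\frac\delta{l+1}\sum_{j=m-l}^mE_j .
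\]
For $x\le1/e$, an average of any number of standard exponentials is at most $x$ with probability at most $ex$. Hence $W_{(m+1)}-W_{(m-l)}>2B$ with probability tending to one.

On these events, each of the $m-l$ samples with the smallest $W_i$ is closer to $y_1$ than every sample with index outside $S^0\cup\{1\}$. All $m-l$ of them therefore belong to $S_1$. So $|S_1\setminus S^0|\le\delta m$, which proves the first claim.

Now let $\mu$ be uniform on a unit sphere, centered at $0$ without loss of generality. Replacing $x_1$ by $-x_1$ preserves the joint law, the set $S^0$, and all $y_i$ with $i\ne1$. Let $\bar y_1'$ be the resulting local mean. With probability tending to one, $\max_{i\ne1}|\langle y_i,x_1\rangle|\le C$. So the first claim gives $\langle\bar y_1-\bar y_1',x_1\rangle\to0$ in probability.

The events $\{x_1\in B_R(\bar y_1)\}$ and $\{-x_1\in B_R(\bar y_1')\}$ have equal probability. On their intersection, $\langle\bar y_1-\bar y_1',x_1\rangle>2(1-R)$. So the intersection has vanishing probability, and each event has probability at most $1/2+o(1)$. \qed

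\section{Proofs of Theorems \ref{thm:proj} and \ref{thm:lower}}\label{app:proj}

\subsection{Proof of Theorem \ref{thm:proj}}
Write $h$ for $h_0$ and put $\zeta=h^{4+d/2}/2$. We choose $h$ first, then $K$, and then the constants in the hypotheses on $\sigma$ and $n$. The constants $C$, $c_1$, $A_1$, $A_2$ and $\beta$ in Steps 1--3 do not depend on $h$. With one stated exception, each event below fails with probability exponentially small in $n$, at a rate that may depend on $h$.

For a fixed $r\le1/2$, apply Lemma \ref{lem:meas}(2) and (P2) on an $r/2$-net of $M$. This shows that every ball $B_r(x)$, $x\in M$, contains at least $c_1r^dn$ clean samples from each half. We use this for $r=\zeta/2$ and $r=A_1h$, where $c_1A_1^d=6$.

\emph{Step 1: the fitted subspace nearly contains $M$.} Let $\bar x$ be the mean of $\{x_i\}_{i\in\mathcal J}$. Let $X$ and $Y$ have columns $(x_i-\bar x)/\sqrt{|\mathcal J|}$ and $(y_i-\bar y)/\sqrt{|\mathcal J|}$, for $i\in\mathcal J$. By (P1), both $\|Y-X\|$ and $|\bar y-\bar x|$ are at most
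\[
\xi:=\sigma\big(\sqrt{D/|\mathcal J|}+2\big).
\]
The Frobenius norm of $X$ is at most $\Delta$, so $\mathsf s_{K+1}(X)\le\Delta/\sqrt K$. Here singular values beyond the rank are zero. Thus
\[
\|(I-Q)X\|\le\mathsf s_{K+1}(Y)+\xi\le\Delta/\sqrt K+2\xi .
\]
Given $x\in M$, let $x'$ be the mean of the $j$ samples $x_i$, $i\in\mathcal J$, that lie in $B_{\zeta/2}(x)$. Then $x'-\bar x=Xw$ for a vector $w$ of norm $\sqrt{|\mathcal J|/j}\le C\zeta^{-d/2}$. Consequently,
\begin{equation}\label{near}
|(I-Q)(x-\bar y)|\le\zeta/2+C\zeta^{-d/2}\big(\Delta/\sqrt K+2\xi\big)+\xi\le\zeta\qquad(x\in M).
\end{equation}
The last inequality holds when $K$ is large and $\xi$ is small. The hypotheses on $\sigma$ and $n$ make $\xi$ as small as needed.

\emph{Step 2: the projected errors.} For $i\in\mathcal I$, put
\[
e_i=z_i-x_i=Q\eta_i-(I-Q)(x_i-\bar y).
\]
The projection $Q$ has rank at most $K$ and is independent of these $\eta_i$. We may assume $2\sigma\sqrt K\le\zeta$ and $2\zeta\le\gamma/2$. By (P1), $(\sum_{i\in\mathcal I}|Q\eta_i|^2)^{1/2}\le2\sigma\sqrt{Kn}\le\zeta\sqrt n$. With \eqref{near}, this gives
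\begin{equation}\label{errors}
\sum_{i\in\mathcal I}|e_i|^2\le4\zeta^2n\le mh^8 .
\end{equation}
By (P1) again, $|Q\eta_k|\le\sigma\sqrt K+1-\gamma$ outside an event of probability at most $\exp\{-(1-\gamma)^2/(2\sigma^2)\}$. This is the exception mentioned above. Outside it,
\[
t:=\dist(z_k,M)\le|z_k-x_k|\le1-\gamma/2.
\]
Put $p=\pi(z_k)$.

\emph{Step 3: the neighbors of $z_k$.} Let $S$ index the $m$ neighbors of $z_k$. Call $i\in\mathcal I$ good if $|e_i|\le h^2$. By \eqref{errors}, at most $mh^4$ indices are not good. For good $i$, \eqref{G3} and $\Delta\le C$ give
\[
\frac\gamma2|x_i-p|^2-Ch^2\le|z_i-z_k|^2-t^2\le2|x_i-p|^2+Ch^2 .
\]
The ball $B_{A_1h}(p)$ contains at least $6nh^d\ge3m$ clean samples from $\mathcal I$. At least $m$ of them have good indices other than $k$. By the upper bound, $|z_i-z_k|^2\le t^2+Ch^2$ for all $i\in S$. By the lower bound, there is a constant $A_2$ with $|x_i-p|<A_2h$ for all good $i\in S$. Hence
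\[
\frac1m\sum_{i\in S}|x_i-p|^4\le(A_2^4+\Delta^4)h^4,
\]
which is (i) of Lemma \ref{lem:pca}.

Given $y_k$ and the data in $\mathcal J$, the point $p$ is fixed, and the $x_i$ with $i\in\mathcal I\setminus\{k\}$ are i.i.d.\ from $\mu$. A slab of width $\beta h$ at $p$ meets $B_{A_2h}(p)$ in measure at most $C\beta h^d$. Choose $\beta$ so that this is at most $h^d/16$. Apply (P3) with $x$ a small multiple of $m$. For large $n$, each such intersection contains at most $m/4$ of these samples. Adding the $mh^4\le m/4$ indices that are not good gives (ii). Finally, \eqref{errors} gives (iii) with $h^4$ in place of $\xi$.

Lemma \ref{lem:pca} yields $\sin\angle(\hat T_k,T_pM)\le Ch$. Fix $h$ so small that this angle $\theta$ is at most $\gamma/10$, that $\max(A_1,A_2)h\le1/2$, and that $h^4\le\gamma/2$. With $R=1-\gamma/4$, we have $x_k\in B_R(z_k)$ and
\[
t(1+2\sin\theta)<R\le1-2\sin\theta .
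\]
By Proposition \ref{prop:geo}, $(z_k,R,\hat T_k)$ is a chart for $x_k$.

If $\sigma\sqrt{2\log n}\le1-2\gamma$, then $(1-\gamma)^2/(2\sigma^2)\ge(1+2\gamma)\log n$. A union bound over $k$ gives the last claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
(1) Let $T\subset\R^D$ have dimension $d$. Then $\R^{d+1}$ contains a unit vector $w\perp T$. Reflection in $w^\perp$ preserves $\mu$ and the value of $\Pi_T$, and its fixed points form a $\mu$-null set. So any measurable subset of $S^d$ on which $\Pi_T$ is injective has measure at most $1/2$.

Given the observations, the $x_k$ are independent, with densities proportional to $\exp(\langle x,y_k\rangle/\sigma^2)$ with respect to $\mu$. Among sets of measure at most $1/2$, the hemisphere $H_k=\{x:\langle x,y_k\rangle>0\}$ has the largest conditional probability, since it is an upper level set of this density.

Hence, for any set of indices, the probability that all the corresponding triples are charts is at most the probability that $x_k\in H_k$ for all those indices. The events
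\[
\{x_k\in H_k\}=\{\langle x_k,\eta_k\rangle>-1\}
\]
are independent, and each has probability $\Phi(1/\sigma)$. Both claims follow.

(2) Write $x_i=a+x_i^0$, where $x_i^0\sim\mu$ and the translation $a\sim\mathcal N(0,u^2I_D)$ is independent of everything else. Given the observations and all $x_i^0$, the point $x_1$ is Gaussian with covariance $(n/\sigma^2+u^{-2})^{-1}I_D$. Among balls of radius at most $1$, the unit ball about its mean has the largest probability. So the success probability, averaged over $a$, is at most $\pr(\chi_D^2\le n/\sigma^2+u^{-2})$. Let $u\to\infty$. \qed

\end{document}
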